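# AN ELEMENTARY PROOF FOR PRINCIPAL COUNTERFACTUAL FAIRNESS: WHICH DECISIONS TO CHANGE, AND HOW MANY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal counterfactual fairness asks that a protected attribute leave a person's decision unchanged whenever it leaves that person's outcome unchanged. The main guarantee for this criterion is that a linear program fitted with doubly robust estimates recovers the cheapest repair of an unfair rule, and removes the detectable unfairness, at rate $n^{-1/2}$. Its proof uses a functional Taylor expansion and a limit theorem for stochastic programs. We give a short proof that needs neither. After one relabeling, fairness says that a $4\times4$ table has zero diagonal. Such a table exists exactly when four inequalities hold, and at most one of them can fail, so the program can be solved by hand. The proof needs a weaker rate condition and improves the bound on the residual unfairness score to $O_P(1/n)$. It also shows that when the optimal repair is not unique, the original claim is false as written and holds as convergence to the optimal set.

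## 1 INTRODUCTION

Decision rules used in courts, schools and welfare agencies often have to be audited and corrected after deployment. The paper *Rethinking Counterfactual Fairness: On Which Individuals to Enforce, and How?*, cited as RCF,[^1] develops both steps for a version of counterfactual fairness (Kusner et al., 2017) restricted to principal strata (Frangakis and Rubin, 2002). Its main result is the guarantee for the correction step, stated in two parts as its Theorems 3 and 4. Its Theorem 1 gives inequalities for the audit. We prove these results from first principles, as summarized in Table 1.

Table 1: The ingredients of the two proofs.

| Step | RCF | This paper |
| --- | --- | --- |
| Audit (RCF Theorem 1) | Sharp bounds on stratum effects | One inequality between events |
| Estimation error | Gateaux expansion, with Donsker classes or sample splitting | An exact identity and Chebyshev's inequality |
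| Optimal repair (RCF Theorem 3) | Asymptotic normality and Shapiro (1991) | An explicit formula |
| Residual unfairness (RCF Theorem 4) | A limit law for the repair and Shapiro (1991) | The triangle inequality |

The closest earlier work falls into two groups. The first concerns instrumental variables. If the protected attribute is read as an instrument, the outcome as a treatment and the decision as a response, the audit inequalities become the instrumental inequalities of Pearl (1995). Their sufficiency for binary variables is due to Balke and Pearl (1997) and Bonet (2001), who checks it by a polytope computation. Cai et al. (2008) relate violations to direct effects. Wang et al. (2017) use the fact that the four left-hand sides total 2 to calibrate a test. We use that fact to solve the repair problem.

The second group concerns estimated linear programs. Post-processing by linear programming goes back to Hardt et al. (2016). Mishler et al. (2021) add doubly robust estimation and bound the loss gap and the excess unfairness, while cautioning that this gives no rate for the optimizer itself. The same caution applies to RCF, because the theorem it quotes from Shapiro (1991) concerns optimal values. A general limit theory for optimizers exists (Klatt et al., 2020), but we will not need it.

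This paper makes three contributions:

- We find all optimal repairs in closed form.
- We deduce the guarantee of RCF in a few lines, with a better rate for the residual unfairness. No lemma of RCF, duality theorem or perturbation theorem is used.
- We determine exactly when RCF Theorem 3 fails as written, and prove the corrected statement there.

[^1]: A version with a different title appeared as Li et al. (2025), of which we have seen only the abstract. All theorem numbers and comparisons refer to RCF.

## 2 PRELIMINARIES

We observe $n$ independent copies of $(X,A,D,Y)$. The covariate $X\in\mathcal X$ is discrete. The protected attribute $A$, the decision $D$ and the outcome $Y$ are binary. Write $D(a),Y(a)$ for the potential values under $A=a$, so that $D=D(A)$ and $Y=Y(A)$.

**Definition 1** (Principal counterfactual fairness; RCF). *Almost surely, $Y(0)=Y(1)$ implies $D(0)=D(1)$.*

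**Definition 2** (Principal counterfactual equalized odds; RCF). *For all $x$ and $y$, the decisions $D(0)$ and $D(1)$ have the same law given $X=x$ and $Y(0)=Y(1)=y$.*

We condition on $X=x$ throughout and usually suppress $x$. Put

$$\pi_a=\mathbb P(A=a),\qquad \mu_a^{d,y}=\mathbb P(D=d,Y=y\mid A=a).$$

Let $\bar\pi_a,\bar\mu_a^{d,y}$ be the corresponding sample frequencies, and let $\hat\pi_a,\hat\mu_a^{d,y}\in[0,1]$ be any fitted values.

**Assumption 1** (Ignorability). $A\perp\!\!\!\perp(Y(0),Y(1),D(0),D(1))\mid X$.

Under this assumption, $\mu_a$ is the law of $(D(a),Y(a))$. The argument in RCF also divides by propensities and treats a program of fixed finite dimension. We record these standing conditions explicitly.

**Assumption 2** (Overlap). *The set $\mathcal X$ is finite. For all $a$ and $x$, $\mathbb P(A=a,X=x)>0$ and $1/\hat\pi_a(x)=O_P(1)$.*

Every pair $(a,x)$ then occurs in the sample with probability tending to one, and we work on that event. The norm $\|\cdot\|$ is the $\ell_1$ norm.

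## 3 PRINCIPAL COUNTERFACTUAL FAIRNESS AS A ZERO DIAGONAL

Reverse the decision label in one of the two worlds:

$$Z_0=(D(0),Y(0)),\qquad Z_1=(1-D(1),Y(1)).$$

Definition 1 says exactly that $\mathbb P(Z_0=Z_1)=0$. For $z=(d,y)$, the laws of $Z_0$ and $Z_1$ are

$$u_z=\mu_0^{d,y},\qquad v_z=\mu_1^{1-d,y}.$$

The four sums $u_z+v_z$ are nonnegative and total 2, so at most one exceeds 1. Define the *violation*

$$\delta(\mu)=\max\Big\{0,\ \max_z\,(u_z+v_z-1)\Big\}.$$

In the notation of RCF, let $p_{ay}=\mathbb P(Y=y\mid A=a)$ and $q_{ay}=\mathbb P(D=1\mid A=a,Y=y)$.

**Theorem 1** (RCF Theorem 1, with a converse). *Under Assumption 1, Definition 2 fails on the stratum $Y(0)=Y(1)=y$ if either*

$$q_{0y}p_{0y}+(1-q_{1y})p_{1y}<p_{0y}+p_{1y}-1\quad\text{or}\quad q_{1y}p_{1y}+(1-q_{0y})p_{0y}<p_{0y}+p_{1y}-1.$$

*If neither inequality holds for any $x$ and $y$, the observed law is compatible with Definition 1, and hence with Definition 2.*

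RCF writes the right-hand side as $p_{10}-p_{01}$ for $y=0$ and as $p_{01}-p_{10}$ for $y=1$. All proofs are in Appendix A.

## 4 IMPLEMENTING THE CRITERION IN CLOSED FORM

### 4.1 EVALUATION

A *coupling* for $\mu$ is a nonnegative $4\times4$ matrix $w$ with row sums $u$ and column sums $v$. Its diagonal entries are the probabilities that RCF calls $w_{0100},w_{1000},w_{0111},w_{1011}$. We say that $\mu$ *passes* if it has a coupling with zero diagonal. This is the feasibility test of RCF.

**Lemma 1.** *For any pair $\mu$ of probability vectors, the least trace of a coupling is $\delta(\mu)$. In particular, $\mu$ passes if and only if $\delta(\mu)=0$.*

The second assertion is the known sharpness of the instrumental inequalities. We prove the lemma by the standard $2\times2$ exchange for tables with fixed margins.

### 4.2 ESTIMATION

Averaging the doubly robust score over the observations with $X_i=x$ gives the estimator of RCF:

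$$(\mu^{DR})_a^{d,y}=\hat\mu_a^{d,y}+\frac{\bar\pi_a}{\hat\pi_a}\big(\bar\mu_a^{d,y}-\hat\mu_a^{d,y}\big).\tag{1}$$

Let $\tilde\mu_a$ be $\mu_a^{DR}$ if this is a probability vector, and its Euclidean projection onto the probability simplex otherwise. This ensures that the fitted program always has a solution. Appendix B treats unprojected and cross-fitted estimates.

**Lemma 2.** *Suppose Assumption 2 holds and, for all $a,d,y,x$,*

$$|\hat\pi_a-\pi_a|\,|\hat\mu_a^{d,y}-\mu_a^{d,y}|=O_P(n^{-1/2}).\tag{2}$$

*Then $\|\mu^{DR}-\mu\|$ and $\|\tilde\mu-\mu\|$ are $O_P(n^{-1/2})$.*

RCF assumes that the product of the $L_2$ errors is $o_P(n^{-1/2})$. This implies (2), since each $x$ has positive probability. The proof is a sample version of the familiar product formula for the bias of a doubly robust estimator.

### 4.3 POST-PROCESSING

A *repair* overwrites a decision in group $a$ by $d$ with probability $\epsilon_{ad}$, where $\epsilon_{ad}\ge0$ and $\epsilon_{a0}+\epsilon_{a1}\le1$. It changes $\mu$ to

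$$(T_\epsilon\mu)_a^{d,y}=(1-\epsilon_{a,1-d})\,\mu_a^{d,y}+\epsilon_{ad}\,\mu_a^{1-d,y}.\tag{3}$$

Given positive weights with $c_0+c_1=1$, its *cost* is $\sum_a c_a(\epsilon_{a0}+\epsilon_{a1})$. Let $S(\mu,c)$ be the set of cheapest repairs for which $T_\epsilon\mu$ passes.

RCF minimizes $n^{-1}\sum_i\{\epsilon_{A_i0}(X_i)+\epsilon_{A_i1}(X_i)\}$ subject to passing at every $x$. This problem separates over $x$. Its oracle solution and its fitted solution are therefore arbitrary elements

$$\epsilon^*\in S(\mu,\bar\pi),\qquad \hat\epsilon\in S(\tilde\mu,\bar\pi).$$

**Lemma 3.** *If $\delta(\mu)=0$, then $S(\mu,c)=\{0\}$. If $\delta=u_z+v_z-1>0$ at $z=(d,y)$, then $S(\mu,c)$ consists of the repairs*

$$\epsilon_{0,1-d}=\theta\,\frac{\delta}{u_z},\qquad \epsilon_{1,d}=(1-\theta)\,\frac{\delta}{v_z},\qquad \epsilon_{0,d}=\epsilon_{1,1-d}=0,\tag{4}$$

*where $\theta=1$ if $c_0/u_z<c_1/v_z$, $\theta=0$ if $c_0/u_z>c_1/v_z$, and $\theta\in[0,1]$ is arbitrary if the ratios are equal.*

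Hence the population optimum $S^*=S(\mu,\pi)$ is a single point, except when $\delta>0$ and $\pi_0/u_z=\pi_1/v_z$. We call that case a *tie*.

### 4.4 THEORETICAL ANALYSIS

RCF measures the unfairness remaining after the fitted repair by

$$\alpha^*=\min_w\ \frac1n\sum_{i=1}^n\sum_z w_{zz}(X_i)^2,$$

where each $w(x)$ ranges over couplings for the true repaired law $T_{\hat\epsilon(x)}\mu(x)$.

**Theorem 2** (Main theorem; RCF Theorems 3 and 4). *Suppose Assumptions 1 and 2 and condition (2) hold.*

*(a) At every $x$, $\epsilon^*\in S^*$ with probability tending to one, and $\operatorname{dist}(\hat\epsilon,S^*)=O_P(n^{-1/2})$. In particular, unless there is a tie,*

$$\|\hat\epsilon(x)-\epsilon^*(x)\|=O_P(n^{-1/2}).$$

*(b) With or without ties, $\alpha^*=O_P(n^{-1})$, and the diagonal of every minimizing $w(x)$ has norm $O_P(n^{-1/2})$.*

RCF claims $O_P(n^{-1/2})$ for $\alpha^*$. It writes $\alpha^*$ as a minimizer in its statement and as a minimum in its proof, so part (b) bounds both the minimizing diagonal and the minimum.

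## 5 INVESTIGATION OF TIES

RCF states the display in (a) without excluding ties. Its definition of $q_{ay}$ presupposes that all $p_{ay}>0$, and in that setting the display fails at every tie.

**Proposition 1.** *Suppose all $p_{ay}>0$ and there is a tie at $x$. Take $\hat\pi=\bar\pi$ and $\hat\mu=\bar\mu$, so that the product of the errors is $O_P(n^{-1})$. Then*

$$\liminf_{n\to\infty}\ \mathbb P\big(\|\hat\epsilon-\epsilon^*\|\ge\delta(\mu)\big)>0.$$

For example, let $\pi_0=\pi_1=1/2$ and $u_z=v_z=3/4$, with all other entries equal to $1/12$. It is optimal to overwrite decisions with probability $2/3$ in either one of the two groups. Sampling noise decides which group is chosen, and it can decide differently for $\hat\epsilon$ and $\epsilon^*$.

When the two ratios in Lemma 3 differ, exactly one coordinate of the repair is nonzero. This explains the same pattern in Tables 3 and 4 of RCF.

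## 6 CONCLUSION

The post-processing program of RCF has at most one violated inequality at each covariate value. Correcting that inequality in the cheaper group is optimal, and the statistical guarantees follow from the resulting formula. As in RCF, passing the test means that the data are compatible with fairness; it does not identify the joint law of the potential decisions. Our argument also relies on a binary protected attribute, since further inequalities arise with three groups (Bonet, 2001).

## REFERENCES

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

Bonet, B. (2001). Instrumentality tests revisited. *UAI*. arXiv:1301.2258.

Cai, Z., Kuroki, M., Pearl, J. and Tian, J. (2008). Bounds on direct effects in the presence of confounded intermediate variables. *Biometrics* 64, 695–701.

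Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.

Klatt, M., Munk, A. and Zemel, Y. (2020). Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.

Kusner, M. J., Loftus, J. R., Russell, C. and Silva, R. (2017). Counterfactual fairness. *NeurIPS*. arXiv:1703.06856.

Li, H., Tang, Z., Jiang, Z., Fang, Z., Liu, Y., Geng, Z. and Zhang, K. (2025). Fairness on principal stratum: A new perspective on counterfactual fairness. *ICML*, PMLR 267, 35909–35921.

Mishler, A., Kennedy, E. H. and Chouldechova, A. (2021). Fairness in risk assessment instruments: Post-processing to achieve counterfactual equalized odds. *FAccT*. arXiv:2009.02841.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*. arXiv:1302.4976.

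RCF. Rethinking counterfactual fairness: On which individuals to enforce, and how? Manuscript.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30, 169–186.

Wang, L., Robins, J. M. and Richardson, T. S. (2017). On falsification of the binary instrumental variable model. *Biometrika* 104, 229–236.

## A PROOFS

**Proof of Lemma 1.** Row $z$ and column $z$ together carry mass $u_z+v_z-w_{zz}\le1$. Hence every coupling has trace at least $\delta(\mu)$.

Couplings form a nonempty compact set, so choose one of least trace. If its trace is zero, we are done. Otherwise some $w_{zz}>0$. Suppose $w_{ij}>0$ with $i,j\ne z$. Subtract a small amount from the entries $(z,z)$ and $(i,j)$, and add it to $(z,j)$ and $(i,z)$. This preserves the margins and lowers the trace, a contradiction. So all the mass lies in row $z$ or column $z$, and the trace is $w_{zz}=u_z+v_z-1\le\delta(\mu)$. $\square$

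**Proof of Theorem 1.** The two inequalities rearrange to $u_z+v_z>1$ for $z=(0,y)$ and $z=(1,y)$, respectively. Let $z=(d,y)$ and $R=\{Y(0)=Y(1)=y\}$. The events $Z_0=z$ and $Z_1=z$ are disjoint outside $R$, so

$$\begin{aligned}u_z+v_z&\le\mathbb P(R^c)+\mathbb P(R,\,D(0)=d)+\mathbb P(R,\,D(1)\ne d)\\&=1+\mathbb P(R,\,D(0)=d)-\mathbb P(R,\,D(1)=d).\end{aligned}$$

If the left side exceeds 1, then $\mathbb P(R)>0$ and the two decisions have different laws on $R$.

For the converse, Lemma 1 gives a coupling with zero diagonal at each $x$. Draw $(Z_0,Z_1)$ from it, independently of $A$ given $X$. This reproduces the observed law and satisfies Definition 1. $\square$

**Proof of Lemma 2.** Drop the indices. By (1),

$$\mu^{DR}-\bar\mu=(\bar\pi-\hat\pi)(\bar\mu-\hat\mu)/\hat\pi.$$

The true, fitted and sample probabilities all lie in $[0,1]$, so

$$|\bar\pi-\hat\pi|\,|\bar\mu-\hat\mu|\le|\bar\pi-\pi|+|\bar\mu-\mu|+|\hat\pi-\pi|\,|\hat\mu-\mu|.$$

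The first two terms on the right are errors of sample frequencies in cells of positive probability. They are $O_P(n^{-1/2})$ by Chebyshev's inequality, and the third is $O_P(n^{-1/2})$ by (2). Since $1/\hat\pi=O_P(1)$, we get $\mu^{DR}-\mu=O_P(n^{-1/2})$. Projection onto the simplex does not increase the Euclidean distance to $\mu_a$. $\square$

**Proof of Lemma 3.** If $\delta=0$, the zero repair is feasible by Lemma 1, and every other repair has positive cost.

Suppose $\delta>0$, and note that $u_z,v_z\ge\delta$. Write $s=\epsilon_{0,1-d}$, $t=\epsilon_{1,d}$ and $\rho=\min\{c_0/u_z,\,c_1/v_z\}$. By (3), the sum at $z$ after the repair is at least $1+\delta-su_z-tv_z$, with equality when the other two coordinates of $\epsilon$ vanish. Passing requires this sum to be at most 1. Every feasible repair therefore satisfies

$$\operatorname{cost}(\epsilon)\ \ge\ c_0s+c_1t\ \ge\ \rho\,(su_z+tv_z)\ \ge\ \rho\,\delta.\tag{5}$$

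Equality holds throughout exactly for the vectors (4). These are repairs, because $\delta\le u_z,v_z$. Each makes the sum at $z$ equal to 1. The other three sums then total 1, so none exceeds 1, and $T_\epsilon\mu$ passes by Lemma 1. $\square$

**Proof of Theorem 2.** Note that $|\delta(\mu')-\delta(\mu)|\le\|\mu'-\mu\|$.

(a) We claim that there is a constant $C$ such that, for all pairs $\mu'$ of probability vectors and weights $c$ close enough to $\mu$ and $\pi$,

$$\operatorname{dist}(\epsilon,S^*)\le C\,\|\mu'-\mu\|\qquad\text{for every }\epsilon\in S(\mu',c).\tag{6}$$

First let $\delta(\mu)=0$, so that $S^*=\{0\}$. If $\delta(\mu')=0$, then $\epsilon=0$. Otherwise one term of the sum $u'_z+v'_z>1$ exceeds $1/2$, so the optimal cost in (5) is at most $2\delta(\mu')$. Thus $\|\epsilon\|\le2\|\mu'-\mu\|/\min_a c_a$.

Now let $\delta(\mu)>0$. For nearby $\mu'$ the same $z$ is violated, and $\epsilon$ has the form (4) for some $\theta$. This $\theta$ is also allowed at $(\mu,\pi)$: at a tie every $\theta$ is allowed, and otherwise the strict inequality between the two ratios persists nearby. The denominators in (4) stay away from zero, so (4) is Lipschitz near $\mu$, uniformly in $\theta$. This proves (6).

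Apply (6) to $(\mu,\bar\pi)$ and to $(\tilde\mu,\bar\pi)$, both of which tend to $(\mu,\pi)$ in probability. The first gives $\epsilon^*\in S^*$ with probability tending to one. The second, with Lemma 2, gives the rate for $\hat\epsilon$.

(b) As in the excess-unfairness bound of Mishler et al. (2021), we compare the true constraints with the fitted ones. The map $T_{\hat\epsilon}$ is a stochastic matrix, so it does not increase $\ell_1$ distances. Since $T_{\hat\epsilon}\tilde\mu$ passes, its violation is zero, and

$$\delta(T_{\hat\epsilon}\mu)\le\|T_{\hat\epsilon}\mu-T_{\hat\epsilon}\tilde\mu\|\le\|\mu-\tilde\mu\|=:\eta(x).\tag{7}$$

By Lemma 1, some coupling for $T_{\hat\epsilon}\mu$ has trace at most $\eta(x)$. Every minimizing coupling therefore has $\sum_z w_{zz}(x)^2\le\eta(x)^2$. Its diagonal has norm at most $2\eta(x)$, and $\alpha^*\le\max_x\eta(x)^2$. Lemma 2 gives both rates. $\square$

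**Proof of Proposition 1.** With probability tending to one, $\tilde\mu=\bar\mu$ violates the same inequality as $\mu$. By Lemma 3, the groups changed by $\epsilon^*$ and $\hat\epsilon$ are then determined by the signs of

$$\sqrt n\,(\bar\pi_0v_z-\bar\pi_1u_z)\qquad\text{and}\qquad\sqrt n\,(\bar\pi_0\bar v_z-\bar\pi_1\bar u_z),$$

respectively. Since $\pi_0v_z=\pi_1u_z$, the central limit theorem gives the joint limit $(G,G+H)$. Here $G$ and $H$ are centered and jointly normal, and $H$ is the limit of $\sqrt n\{\pi_0(\bar v_z-v_z)-\pi_1(\bar u_z-u_z)\}$.

The variables $G$ and $H$ are independent, because within-group residuals are uncorrelated with group membership. Both have positive variance, because $\pi_0,u_z,v_z\in(0,1)$. The signs thus differ with positive limiting probability. When they differ, (4) gives a coordinate that is at least $\delta(\mu)$ in $\epsilon^*$ and zero in $\hat\epsilon$. $\square$

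## B VARIANTS OF THE ESTIMATOR

**Sample splitting.** With a fixed number of folds, the cross-fitted estimator is a convex combination of estimators (1), one for each fold. Under the same hypotheses on each fold's fitted values, Lemma 2 applies to each term. Theorem 2 follows unchanged.

**Omitting the projection.** Suppose all $p_{ay}>0$ and each $\hat\mu_a$ is a probability vector. Then each $\mu_a^{DR}$ sums to 1. If all entries of $\mu$ are positive, the projection is inactive with probability tending to one. If some vanish, $\mu^{DR}$ may have negative entries, but Theorem 2 still holds with $\tilde\mu=\mu^{DR}$, as follows.

Put $\eta=\|\mu^{DR}-\mu\|$ and $\kappa=\frac12\min_{a,y}p_{ay}$, and work on the event $\eta\le\kappa/2$. Apply to $\mu^{DR}$ the repair whose four coordinates all equal $\eta/\kappa$. By (3), every entry becomes at least $-\eta+(\eta/\kappa)\kappa=0$. The result is a pair of probability vectors within $O(\eta)$ of $\mu$. Follow this by an optimal repair for that pair, which lies within $O_P(n^{-1/2})$ of $S^*$ by (6).

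Two successive repairs form one repair, whose cost is at most the sum of their costs. So the unprojected program is feasible. Since $\bar\pi-\pi=O_P(n^{-1/2})$, the cost of its solution $\hat\epsilon$ under the weights $\pi$ exceeds the population optimum by at most $O_P(n^{-1/2})$.

Inequality (7) is valid for signed $\tilde\mu$, so (b) follows as before. If $\delta(\mu)=0$, the cost bound proves (a). If $\delta(\mu)>0$, then (7) gives $su_z+tv_z\ge\delta-\eta$ for $\hat\epsilon$. Each inequality in (5), with $c=\pi$, is then an equality up to $O_P(n^{-1/2})$. Hence the coordinates that vanish throughout $S^*$ are $O_P(n^{-1/2})$ in $\hat\epsilon$. Set them to zero, and rescale the rest by a factor $1+O_P(n^{-1/2})$ so that $su_z+tv_z=\delta$. The result lies in $S^*$, which proves (a). $\square$
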